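# When Knowing How Is Knowing That: One-Step Coalition Know-How under Finite Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coalition that pools all its information knows how to achieve a goal when it knows, of some joint action, that the action works. If the members pool only part of their information, or none, their know-how need not reduce to any statement about knowledge. This paper determines when it does, for one-step goals, every finite voting rule, and every fixed pattern of information sharing. We consider three languages: epistemic logic with common and distributed knowledge, epistemic propositional dynamic logic, and the epistemic $\mu$-calculus. For each, a decidable algebraic condition is necessary and sufficient for know-how to be definable over all systems with the given rule. If the weakest condition fails, know-how is not even invariant under bisimulation. When the coalition contains all agents and shares nothing, the three conditions coincide and hold exactly for priority rules.

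## 1 Introduction

Three members of a committee vote from separate rooms. Each knows something about which decision would be safe. They may agree on a plan in advance, but they cannot talk once they have their information. We may ask them what they know, what they know about each other's knowledge, what is common knowledge, and what they would know together. Do the answers tell us whether the committee knows how to reach a safe decision?

If the committee decides by consensus, they do. If it decides by majority, they do not, however many questions we ask. In this paper we locate the boundary between these cases. We also determine which form of group knowledge is needed when some form suffices.

### 1.1 Non-Homogeneous Coalitions

Naumov and Tao [15] axiomatized the know-how of coalitions that pool all their information. They left two directions open. One is know-how based on common knowledge. The other is know-how of coalitions whose members contribute differently, some by voting and some only by supplying information.

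We treat both at once. Each voter $i$ in the coalition receives the information of a fixed set $G_i$ of *sources*, who need not vote with the coalition. A *protocol* prescribes each vote as a function of the information received. The coalition knows how to achieve $\varphi$, written $\mathsf H^*\varphi$, if some protocol is commonly known among the informed voters to achieve $\varphi$ in one step. If every $G_i$ is the whole coalition, this is the modality of [15]. If $G_i=\{i\}$, nothing is shared.

### 1.2 Four Kinds of Coalitions

Fix a finite voting rule, a coalition, and its sources. Our main result places them in exactly one row of the following table, and the row is computable. Selectors, homotopies, and chains are finite families of operations that combine successful joint actions. They are defined in Section 3.

| Least of our three languages that defines $\mathsf H^*$ | Criterion | Example without sharing |
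|---|---|---|
| common and distributed knowledge | selector and homotopy | consensus |
| regular iterations of knowledge | selector and chain, no homotopy | two generals and an enemy |
| fixed points | selector, no chain | an audited conjunction |
| none | no selector | majority of three |

The modalities for knowledge, strategies, and know-how of [15] are all definable in the first language. Thus, the negative results apply to them too.

### 1.3 Literature Review

Halpern and Moses [11] showed that simultaneous coordination requires common knowledge. Ben-Zvi and Moses [3] matched other coordination tasks with other states of knowledge. Goubault, Ledent, and Rajsbaum [10] used epistemic formulae as obstructions to task solvability, and Hoshino [12] studied when such obstructions exist.

Without sharing, $\mathsf H^*$ is the constructive common knowledge of Jamroga and Ågotnes [13] applied to a one-step goal. When all voters have the same sources, it is the second-order know-how of Naumov and Tao [16]. Bulling and Jamroga [6] showed that their epistemic fixed-point logic does not capture long-term strategic ability.

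Our methods come from constraint satisfaction, which Bienvenu, ten Cate, Lutz, and Wolter [5] connected with definability in description logics. Without sharing, selectors are the set functions of Feder and Vardi [9] and of Dalmau and Pearson [8], and Theorem 1 is close to their characterization of tree duality. Homotopies extend the criterion of Larose, Loten, and Tardif [14] for first-order definability. With sharing, these results do not apply directly. Overlapping sources restrict which instances can occur, and nested sources let one knowledge operator range over an entire subinstance.

The identities defining a chain appear, as we recall, under the name *elevator chains* in the work of Starke [19]. Proposition 1, our tool for the second row, concerns constraint networks alone. We know of no published proof, so we give one. The closest work is on obstructions of bounded pathwidth, by Dalmau [7], by Barto, Kozik, and Willard [2], and by Lutz and Sabellek [17].

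### 1.4 Paper Outline

Section 2 gives the syntax and semantics, Section 3 states the criteria, and Section 4 applies them. Section 5 develops common tools. Sections 6, 7, and 8 prove the three main theorems. Section 9 concludes.

## 2 Syntax and Semantics

Fix finite nonempty sets $\mathcal A$ of agents, $V$ of choices, and $O$ of outcomes, and a *voting rule* $r:V^{\mathcal A}\to O$. Fix also a nonempty coalition $C\subseteq\mathcal A$ of *voters* and a nonempty set $G_i\subseteq\mathcal A$ for each $i\in C$. We call these data a *setting*. Elements of $V^C$ are *profiles*.

**Definition 1.** A *system* consists of a set $W$ of states, an equivalence relation $\sim_a$ for each agent, a serial relation $\to_o$ for each outcome, and a valuation of propositional variables. For $G\subseteq\mathcal A$, relation $\sim_G$ is the intersection of $\sim_a$ over $a\in G$. In particular, $\sim_\varnothing$ is universal.

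When the agents vote $\mathbf s$, the system moves along $\to_{r(\mathbf s)}$. Systems may be infinite. For $X\subseteq O$, let $R_X$ be the set of profiles that guarantee an outcome in $X$, however the agents outside $C$ vote.

**Definition 2.** All three languages below contain the Boolean connectives and a box modality $[o]$ for each relation $\to_o$.

1. $\Phi_0$ has a modality $\mathsf C_{\mathcal G}$ for each nonempty family $\mathcal G$ of sets of agents. It is the box for the transitive closure of $\bigcup_{G\in\mathcal G}\sim_G$.
2. $\Phi_1$ has a box $[\pi]$ for each program built from relations $\sim_G$ and tests by composition, union, and iteration.
3. $\Phi_2$ is the modal $\mu$-calculus over relations $\sim_G$ and $\to_o$.

Language $\Phi_0$ contains distributed knowledge $\mathsf K_G=\mathsf C_{\{G\}}$ and ordinary common knowledge. Language $\Phi_1$ is the epistemic PDL of van Benthem, van Eijck, and Kooi [4] with distributed knowledge added. Each language is at least as expressive as the previous one.

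If $\mathrm{out}(s)$ is the set of outcomes compatible with $s\in V^G$, then the know-how modality of [15] is $\bigvee_{s}\mathsf K_G\bigwedge_{o\in\mathrm{out}(s)}[o]\varphi$. Dropping $\mathsf K_G$ gives the strategic modality.

**Definition 3.** A *protocol* is a map $\sigma:W\to V^C$ such that $w\sim_{G_i}u$ implies $\sigma(w)_i=\sigma(u)_i$. The *component* of $w$ is the set of states reachable from $w$ by relations $\sim_{G_i}$, $i\in C$. We write $w\Vdash\mathsf H^*\varphi$ if some protocol satisfies
$$\sigma(u)\in R_{\{o\,:\,u\Vdash[o]\varphi\}}$$
at every state $u$ of this component.

Know-how is *definable* in a language if some formula of the language is equivalent to $\mathsf H^*p$ in all systems. It is *invariant* if $\mathsf H^*p$ is preserved by bisimulations for all relations $\sim_G$ and $\to_o$. We write $\mathsf C^*$ for $\mathsf C_{\{G_i\,:\,i\in C\}}$, which ranges over the component.

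## 3 Criteria

Let ${\downarrow}i=\{j\in C:G_j\subseteq G_i\}$. These are the voters whose votes $i$ can compute. A *view* is an intersection of one or more sets ${\downarrow}i$. We write $s|J$ and $Q|J$ for the restrictions of a profile and of a set of profiles to $J$.

An operation on profiles is a *polymorphism* if it preserves every set $R_X$ and coordinate $i$ of its value depends only on the restrictions of its arguments to ${\downarrow}i$. Polymorphisms are closed under composition.

**Definition 4.** A *selector* assigns a profile $f(Q)$ to each nonempty set $Q$ of profiles so that $f(Q)_i$ depends only on $Q|{\downarrow}i$, and $Q\subseteq R_X$ implies $f(Q)\in R_X$.

A *timing* of two profiles assigns a time in $\{0,\dots,n\}$ to each view on which they differ, so that any two times differ by at most one.

**Definition 5.** A *homotopy* of length $n$ assigns a profile $h(s,s',\tau)$ to each pair of profiles and each of its timings so that

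1. $s,s'\in R_X$ implies $h(s,s',\tau)\in R_X$;
2. coordinate $i$ depends only on $s|{\downarrow}i$, $s'|{\downarrow}i$, and the times of the views contained in ${\downarrow}i$;
3. $h(s,s',\tau)=h(s,s,\varnothing)$ if all times are $0$, and $h(s,s',\tau)=h(s',s',\varnothing)$ if all times are $n$.

Informally, a homotopy lets the voters move from one plan to another with clocks that are slightly out of step.

**Definition 6.** A *chain* of length $n$ consists of binary polymorphisms $b_0,\dots,b_n$ and ternary polymorphisms $t_1,\dots,t_n$ such that
$$b_0(x,y)=b_0(x,x),\qquad b_n(x,y)=b_n(y,y),$$
$$t_k(x,x,y)=t_k(x,y,x)=b_{k-1}(x,y),\qquad t_k(x,y,y)=b_k(x,y).$$

The following theorems hold for every setting.

**Theorem 1.** *Know-how is invariant iff it is definable in $\Phi_2$ iff there is a selector.*

**Theorem 2.** *Know-how is definable in $\Phi_0$ iff there are a selector and a homotopy.*

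**Theorem 3.** *Know-how is definable in $\Phi_1$ iff there are a selector and a chain.*

All three conditions are decidable. There are finitely many candidate selectors. If a chain repeats a binary operation, or a homotopy has the same binary operation at two constant timings, the part between the repetitions can be removed. Hence the number of binary polymorphisms bounds the lengths to be tried.

## 4 Examples

In this section $G_i=\{i\}$ for every voter.

A *priority rule* is given by a list $(a_1,v_1,o_1),\dots,(a_m,v_m,o_m)$ in which each agent–choice pair occurs once. The outcome is $o_k$ for the first $k$ such that $a_k$ votes $v_k$.

**Theorem 4.** *Suppose that $C=\mathcal A$ and nothing is shared. If $r$ is a priority rule, know-how is definable in $\Phi_0$. Otherwise it is not invariant.*

*Proof.* For a priority rule, define recursively
$$\theta_k=\mathsf K_{a_k}\Big([o_k]p\vee\bigvee_{j<k}\theta_j\Big).$$
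We claim that $\mathsf H^*p$ is equivalent to $\mathsf C^*\bigwedge_a\bigvee_{k:\,a_k=a}\theta_k$. In a successful protocol, $\theta_k$ holds wherever $a_k$ votes $v_k$, by induction on $k$. Conversely, let each agent vote according to her first true $\theta_k$. At any state, the first true $\theta_k$ overall determines the outcome. Since no earlier $\theta_j$ holds there, $[o_k]p$ does.

Now suppose that know-how is invariant, and let $f$ be a selector given by Theorem 1. For a nonempty product $Y=\prod_aY_a$, put $o=r(f(Y))$. The profiles in $Y$ with an outcome other than $o$ cannot project onto every $Y_a$, because then $f(Y)\in R_{O\setminus\{o\}}$. Thus, some vote $v\in Y_a$ forces $o$ within $Y$.

Starting from $Y=V^{\mathcal A}$, append $(a,v,o)$ to the list, delete $v$ from $Y_a$, and repeat until $Y$ is empty. Append the remaining pairs with arbitrary outcomes. This list computes $r$. ⊠

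Consensus with a default outcome is a priority rule: list the dissenting votes first. Majority of three is not, since no single vote determines the outcome. With agents outside the coalition, the other two rows of the table also occur. Both examples have binary votes.

**Two generals.** Generals $a$ and $b$ form the coalition. Votes $11$ produce a battle and votes $00$ produce a truce. If they disagree, an enemy chooses between a battle and a rout. The nonempty proper sets $R_X$ are $\{11\}$, $\{00\}$, $\{00,11\}$, and $\{01,10,11\}$.

Coordinatewise maximum is a selector, and coordinatewise majority gives a chain of length one. There is no homotopy. Indeed, the two coordinates of $h(00,11,\tau)$ must agree, so advancing one clock at a time never changes the value. Yet the value starts at $00$ and ends at $11$.

**An audited conjunction.** Consider five conditions on the votes of coalition $\{a,b,c\}$:
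$$c=a\wedge b,\qquad a=c,\qquad b=c,\qquad c=0,\qquad c=1.$$
Three outside agents choose one condition, or none, to audit. The outcome is the name of the audited condition if it fails, and "pass" otherwise. The sets $R_X$ are the intersections of these conditions, so coordinatewise minimum is a selector.

Every polymorphism applies the same idempotent, conjunction-preserving Boolean function in all coordinates. A chain would therefore give
$$b_k(1,0)=t_k(1,1,0)\wedge t_k(1,0,1)=b_{k-1}(1,0),$$
although $b_0(1,0)=1$ and $b_n(1,0)=0$. Hence there is no chain.

## 5 Networks and Trees

### 5.1 Propagation

A *network* over a finite set $D$ is a graph whose edges carry binary relations on $D$. Loops and parallel edges are allowed. An edge traversed backwards carries the converse relation.

A *labeling* $L$ assigns a subset of $D$ to each vertex. A *solution within $L$* chooses a value from each label so that all edge relations hold. A *realization* of a walk does the same for the successive positions of the walk, and may give different values to repeated vertices. A labeling is *stable* if each of its values has a partner, within the labeling, along each incident edge.

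Let $\Pi$ be a set of walks containing those of length zero. Define $N_\Pi L(x)$ as the set of values $d$ such that every walk in $\Pi$ from $x$ has a realization within $L$ starting with $d$. We write $N$ when $\Pi$ contains all walks. These operators are monotone, shrink labels, and keep all solutions. In a finite network, $N=N_\Pi$ for a finite set $\Pi$.

If one network maps homomorphically to another, we pull labelings back without changing their names. Labels $N^kL$ computed in the first network contain those computed in the second.

Define rooted trees $T_k(z)$ that map to the network as follows. Tree $T_0(z)$ is a single node over $z$. To form $T_{k+1}(z)$, take one path for each walk in $\Pi$ from $z$ and join these paths at their starting points. Then attach a copy of $T_k(y)$ at each node, where $y$ is the image of that node.

**Lemma 1.** *In $T_k(z)$:*

1. *Every realization, within $N_\Pi^kL$, of a path from the root extends to a solution within $L$.*
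2. *The label $N^kL$ of the root, computed in the tree, is contained in $N_\Pi^kL(z)$.*

*Proof.* For the first claim, it suffices to show that any value in $N_\Pi^kL(y)$, at any node over $y$, extends to the subtree below that node. For $k+1$, extend it along the new paths within $N_\Pi^kL$, and then into the attached trees by induction. Nodes inside the attached trees are covered by induction directly.

For the second claim, after $k$ steps the labels on the new paths of $T_{k+1}(z)$ are contained in $N_\Pi^kL$, by induction. One more step gives the result. ⊠

In particular, $T_k(z)$ is solvable iff $N_\Pi^kL(z)\ne\varnothing$.

### 5.2 Diagrams

A *diagram* is a graph with edges labeled by voters and a set $X(x)\subseteq O$ at each vertex. We view it as a network over $V^C$. An $i$-edge requires agreement on ${\downarrow}i$, and the initial labeling is $L(x)=R_{X(x)}$. A selector turns any stable labeling within $L$ with nonempty labels into a solution.

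Each system gives a diagram, with $i$-edges for $\sim_{G_i}$ and $X(w)=\{o:w\Vdash[o]p\}$. Formula $\mathsf H^*p$ holds at $w$ iff the component of $w$ is solvable.

Conversely, states with relations $\sim_a$ and sets $X(w)$ can be *completed* to a system. Add two sinks, each related only to itself by every $\sim_a$ and $\to_o$, and make $p$ true only at the first sink. Let $\to_o$ lead from $w$ to the first sink if $o\in X(w)$, and to the second otherwise.

For a tree diagram, let $\sim_a$ be generated by the $i$-edges with $a\in G_i$, and complete. Paths in a tree are unique, so $x\sim_Gy$ iff every label $i$ on the path between them satisfies $G\subseteq G_i$. Hence $\mathsf H^*p$ holds at the root iff the tree is solvable.

The set of all walks is *adequate for $\Phi_1$*. A set $\Pi$ is *adequate for $\Phi_0$* if, for every $I\subseteq C$, any two vertices joined by a walk with labels in $I$ are joined by such a walk in $\Pi$.

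**Lemma 2.** *Suppose that there is a selector and that know-how is definable in $\Phi_0$, or in $\Phi_1$. Then there is $K$ such that every finite diagram is solvable whenever $N_\Pi^KL$ has no empty label for some $\Pi$ adequate for that language.*

*Proof.* We may assume that the diagram is connected. For $j\le k$, tree $T_k(z)$ is a *skeleton* $T_{k-j}(z)$ with a copy of $T_j$ attached at every node. The *$j$-address* of a node consists of the image of the root of its copy and its position in that copy. If $k>j$, every $j$-address occurs.

We claim that formulae of modal depth at most $j$, counting modalities inside tests, agree at nodes with the same $j$-address in $T_k(z)$ and $T_{k'}(z)$ whenever $k,k'>j$. They also agree at corresponding sinks. We use induction on $j$. Boolean connectives and modalities $[o]$ are immediate.

Let $u,u'$ have the same $(j+1)$-address, and consider a walk from $u$. Copy it from $u'$ until it reaches the root of the copy of $T_{j+1}$, if it ever does. The remainder consists of steps in the skeleton $T_{k-j}(z)$ and excursions into attached copies of $T_j$. Its skeleton steps project to a walk in the diagram.

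For $\Phi_1$, the copy containing $u'$ has a path for that walk. Follow this path, making the same excursions. The resulting walk has the same edge labels and $j$-addresses, so it passes the same tests. For $\Phi_0$, only the permitted set of labels and the final $j$-address matter, and adequacy supplies a suitable path. A step along $\sim_\varnothing$ is matched by a jump to the same $(j+1)$-address or sink, after which the argument restarts. This proves the claim.

Let $K$ exceed the depth of the defining formula. Every $T_K(z)$ is solvable, so by the claim every $T_k(z)$ with $k\ge K$ is solvable. Thus, the limit of $N_\Pi^kL$ has no empty label. Adequacy for one-element sets $I$ makes this limit stable, and the selector gives a solution. ⊠

### 5.3 Normalization

Choose a unary polymorphism $\rho$ whose image $D$ is smallest. After replacing it by a power, we may assume that it fixes $D$ pointwise. A diagram is solvable iff it is solvable within the labels $R_X\cap D$.

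The diagonal of a selector, homotopy, or chain is the unary polymorphism $e(s)=f(\{s\})$, $h(s,s,\varnothing)$, or $b_0(s,s)$, respectively. By minimality, $\rho e$ permutes $D$, say with order $l$. Composing the given operations with $(\rho e)^{l-1}\rho$ preserves their defining properties. It also makes them take values in $D$ and have the identity as their diagonal on $D$. In the sufficiency proofs of Sections 7 and 8, we use these normalized operations and the labels $R_X\cap D$.

## 6 Fixed Points

We use the theorem of Nešetřil and Rödl [18] and of Abramson and Harrington [1] in its iterated form. For every finite linearly ordered relational structure $\mathbf B$ and every number of colors, there is a finite ordered structure $\mathbf B'$ with the following property. However the subsets of $\mathbf B'$ are colored, there is an induced copy of $\mathbf B$ in which subsets inducing isomorphic substructures have the same color.

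*Proof of Theorem 1.* Suppose that there is a selector. The greatest stable labeling within $L$ is described by the greatest solution of the equations
$$Z_s=\bigwedge_{o\in\mathrm{out}(s)}[o]p\ \wedge\ \bigwedge_{i\in C}\neg\mathsf K_{G_i}\neg\bigvee_{s'|{\downarrow}i\,=\,s|{\downarrow}i}Z_{s'}.$$
A component is solvable iff these labels are nonempty throughout it. Hence $\mathsf C^*\bigvee_sZ_s$ defines know-how in $\Phi_2$. Definability in $\Phi_2$ implies invariance.

Now assume invariance. For nonempty $G\subseteq\mathcal A$, put $\overline G=\{i\in C:G_i\subseteq G\}$. Structure $\mathbf B$ has one block for each pair $(X,Q)$ with $\varnothing\ne Q\subseteq R_X$. A block has one element for each agent, in a fixed order. For every nonempty $G$, the $G$-tuple of the block belongs to a relation named $(G,Q|\overline G)$. Take $\mathbf B'$ for sufficiently many colors.

Let the states be the triples $(X,Q,\omega)$, where $\omega$ embeds block $(X,Q)$ into $\mathbf B'$. Two states are related by $\sim_a$ if their embeddings agree at $a$. Complete this to a system using the sets $X$. Since embeddings preserve and reflect relations,
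$$w\sim_Gu\quad\text{implies}\quad Q(w)|\overline G=Q(u)|\overline G. \tag{1}$$

Form a second system from the finite sequences
$$(w_0,s_0),\,G^1,\,(w_1,s_1),\,\dots,\,G^k,\,(w_k,s_k),$$
where $s_j\in Q(w_j)$, $G^j\neq\varnothing$, $w_{j-1}\sim_{G^j}w_j$, and $s_{j-1},s_j$ agree on $\overline{G^j}$. These sequences form a forest. Let $\sim_a$ be generated by extensions whose group contains $a$, and complete using $X(w_k)$.

Two sequences are related by $\sim_G$, for nonempty $G$, iff they are joined by a path all of whose groups contain $G$. Together with (1), this shows that the map to $w_k$, extended to the sinks, is a bisimulation. It also shows that the map to $s_k$ is a protocol, successful outside the sinks. By invariance, the first system has such a protocol too.

For each state and each $G$, color the set $\omega(G)$ by the votes of the voters with $G_i=G$. This is well defined because the votes come from a protocol. Color the other subsets arbitrarily.

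The isomorphism type of the $G_i$-part of block $(X,Q)$ depends only on $Q|{\downarrow}i$. Hence, on a homogeneous copy of $\mathbf B$, so does the vote of $i$. Let $f(Q)$ be the profile chosen at block $(O,Q)$ of this copy. If $Q\subseteq R_X$, the same profile is chosen at block $(X,Q)$, so it belongs to $R_X$. Thus, $f$ is a selector. ⊠

## 7 Common Knowledge

### 7.1 From a Homotopy to a Formula

Fix a selector and a normalized homotopy $h$ of length $n$. For a view $J$, a *$J$-class* of a diagram is a connected component formed by the $i$-edges with $J\subseteq{\downarrow}i$. Let $N_0L(x)$ consist of the profiles $s\in L(x)$ such that, for every view $J$, every label in the $J$-class of $x$ contains a profile agreeing with $s$ on $J$. This operator keeps all solutions.

A labeling is *$h$-closed* if each label is closed under $h$ for all timings. Operator $N_0$ preserves this property. Indeed, given two profiles and partners agreeing with them on $J$, extend the times of the views inside $J$ to a timing of the partners. The two values of $h$ then agree on $J$.

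**Lemma 3.** *For each view $J$ there is $K$ with the following property. In every finite tree whose edge labels satisfy $J\subseteq{\downarrow}i$, and for every $h$-closed $L$, the set $N_0^KL(x)$ consists exactly of the values at $x$ of solutions within $L$.*

*Proof.* We use downward induction on $J$. Let $K'$ work for all views properly containing $J$, and call their classes *blocks*.

In our tree, any $J'$-class with an edge is also a class for the least view containing $J\cup J'$. This has two consequences. First, if $J'\not\subseteq J$, every $J'$-class is a block or a single vertex. Second, $N_0$ acts separately on profiles with different restrictions to $J$. We may therefore assume that all profiles in $L$ agree on $J$. The labeling remains $h$-closed.

Suppose first that there is a solution $\beta$. Edges with ${\downarrow}i=J$ impose no condition, so delete them and consider the component of $x$. Every remaining edge lies in a block. Let $d(y)$ be the least number of blocks covering the edges of the path from $x$ to $y$. Let $T$ be the subtree where $d\le n+1$.

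*Any solution $\alpha$ of $T$ agrees at $x$ with a solution of the whole tree.* Give each class the time $\min(n,d_0)$, where $d_0$ is the least value of $d$ on the class. At a vertex $y\in T$, profiles $\alpha(y)$ and $\beta(y)$ differ only on views not contained in $J$. For their classes, $d_0$ is $d(y)-1$ or $d(y)$, so we obtain a timing $\tau_y$.

Use $h(\alpha(y),\beta(y),\tau_y)$ on $T$ and $\beta$ elsewhere. By Definition 5, this assignment satisfies the edges of $T$, equals $\alpha$ at $x$, and equals $\beta$ where $d=n+1$. Thus, it is a solution.

*A bounded number of steps decides which values extend to $T$.* Root $T$ at $x$. Assign each edge to the block containing it whose top vertex is nearest to $x$, breaking ties by a fixed order. Connected sets of edges with the same assignment partition $T$ into subtrees.

Consider a downward path inside one block. Every block assigned along it contains its first edge, and each is assigned on an interval. Hence the path meets at most $\nu$ parts, where $\nu$ is the number of views. Every downward path in $T$ therefore meets at most $m=(n+1)\nu$ parts.

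By induction, a value in $N_0^{mK'}L(x)$ extends over the parts containing $x$ within $N_0^{(m-1)K'}L$. Continuing downwards extends it over $T$. This proves the lemma for solvable trees.

If the tree is unsolvable, take a minimal unsolvable subtree. Either it is a vertex with an empty label, or deleting a leaf makes it solvable. In the latter case, the leaf's label is empty after $mK'+1$ steps. One more step empties every label, because the whole tree is a $J$-class. ⊠

Take $K$ for the least view. If a component of a system is unsolvable, then by compactness so is a finite subdiagram. The selector and Lemma 1 give an unsolvable finite tree over it. By Lemma 3, $N_0^KL$ has an empty label in that tree, and hence in the component. Thus, a component is solvable iff $N_0^KL$ has no empty label there.

For $s\in D$, put $\theta_{0,s}=\bigwedge_{o\in\mathrm{out}(s)}[o]p$ and
$$\theta_{k+1,s}=\theta_{k,s}\wedge\bigwedge_J\mathsf C_{\{G_i\,:\,J\subseteq{\downarrow}i\}}\bigvee_{s'\in D,\ s'|J=s|J}\theta_{k,s'}.$$
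Then $\mathsf C^*\bigvee_s\theta_{K,s}$ defines know-how in $\Phi_0$.

### 7.2 From a Formula to a Homotopy

Suppose that know-how is definable in $\Phi_0$. Theorem 1 gives a selector. Take $K$ from Lemma 2 and put $n=2K+2$. We construct a diagram whose solutions give homotopies.

Its vertices are the tuples $(J,s,s',\tau,X)$. Here $J$ is a view or $C$, the *rows* $s,s'$ belong to $V^J$, and $\tau$ is a timing on the views inside $J$. If $J=C$, we require $s,s'\in R_X$. Otherwise $X=O$.

For a vertex $x$ and a view $J'$, form the vertex $x|J'$ by restricting the rows and the timing to $J\cap J'$ and setting $X=O$. If all remaining times are $0$, replace the second row by the first. If all are $n$, replace the first by the second. In either case, discard the times. Successive restrictions amount to restriction to the intersection.

Join $x$ and $y$ by an $i$-edge if $x|{\downarrow}i=y|{\downarrow}i$. The values of any solution at the vertices $(C,s,s',\tau,O)$ form a homotopy.

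For $k\le K$, *allow* the first row of a vertex at stage $k$ if all its times are below $n-k$. Allow the second if all its times are above $k$. At least one row is allowed. Let $M_k(x)$ be the set of profiles extending an allowed row. These sets decrease with $k$, and $M_k(x)\subseteq M_k(x|J)$ for every view $J$.

*If $x|J=y|J$, each $u\in M_{k+1}(x)$ agrees on $J$ with some $u'\in M_k(y)$.* If the common restriction has a time, then $x$ and $y$ share that time, so the corresponding row of $y$ is allowed. Otherwise the restriction has two equal rows, which $u$ extends. Then either both rows of $y$ extend them, or its restricted times are all $0$ and its first row does, or they are all $n$ and its second row does. In each case a suitable row is allowed. Complete it with the coordinates of $u$.

Now let $x,y$ be joined by a walk with labels in $I=\{i_1,\dots,i_m\}$, and put $J=\bigcap_{i\in I}{\downarrow}i$. Then $x|J=y|J$. Include in $\Pi$ the walk that

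1. descends from $x$ to $x|J$ by restricting successively to ${\downarrow}i_1,\dots,{\downarrow}i_m$;
2. takes loops labeled $i_1,\dots,i_m$;
3. ascends to $y$ by reversing its descent.

The resulting set $\Pi$ is adequate for $\Phi_0$.

To realize such a walk from $u\in M_{k+1}(x)$, keep $u$ on the descent and $u'$ on the ascent. At the loop labeled $i$, change the coordinates outside ${\downarrow}i$ to those of $u'$. This realization stays within $M_k$. Hence $M_{k+1}\subseteq N_\Pi M_k$. Since $M_0\subseteq L$, Lemma 2 gives a solution. This completes the proof of Theorem 2. ⊠

## 8 Regular Iterations of Knowledge

### 8.1 From a Formula to a Chain

Suppose that know-how is definable in $\Phi_1$. Theorem 1 gives a selector. Take $K$ from Lemma 2 and put $n=K+2$.

Form a diagram whose vertices consist of a set $X$ and a formal expression $b_k(s_1,s_2)$ or $t_k(s_1,s_2,s_3)$ with arguments in $R_X$. Join two vertices by an $i$-edge if their expressions, with arguments restricted to ${\downarrow}i$, are identical or are two sides of an instance of an identity relating $t_k$ to $b_{k-1}$ or $b_k$, or of an endpoint identity. A solution gives a chain.

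Give $b_k$ height $2k$ and $t_k$ height $2k-1$. At stage $j$, allow the first argument position except at $t_n$ and $b_n$, and allow the other positions at heights above $2j$. Let $M_j(x)$ consist of the arguments in allowed positions. It is nonempty for $j\le K$.

To realize a walk from a position allowed at stage $j+1\le K$, keep the position while the operation symbol is unchanged. When the symbol changes, move to a position holding the same variable of the identity. There are two cases with a choice.

- When going up from the first position of $b_{k-1}$, take the first position of $t_k$. If $k=n$, take the other position holding $x$ instead.
- When going down from the second position of $b_k$, choose the second or third position of $t_k$. If the next change of symbol also goes down, choose the one that holds $x$ in that identity.

A position other than the first is created only at $t_n$. It never descends more than two levels below the place where it started or was created. Thus, the realization stays within $M_j$, and $M_{j+1}\subseteq NM_j$. Lemma 2 gives a solution.

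### 8.2 From a Chain to a Formula

For the rest of this section, let $D$ be a finite set and let $f$ map its nonempty subsets to $D$, with $f(\{d\})=d$. Let $b_k,t_k$ be operations on $D$ satisfying the chain identities with $b_0(x,y)=x$ and $b_n(x,y)=y$.

A set or relation is *compatible* if it is preserved by these operations and by all operations $f(\{x_1,\dots,x_m\})$. Products, intersections, and projections preserve compatibility. Write $\langle Y\rangle$ for the least compatible set containing $Y$. We repeatedly use the fact that applying $f$ to the coordinate projections of a nonempty subset of a compatible relation gives a tuple of that relation.

**Proposition 1.** *There is $K$ such that every network with compatible edge relations and a compatible labeling $L$ has a solution within $L$ whenever $N^KL$ has no empty label.*

The proposition completes Theorem 3. Apply it to the normalized selector and chain. Starting from the formulae $\theta_{0,s}$ of Section 7.1, suppose that $\theta_{k,s}$ expresses $s\in N^kL(w)$.

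A finite automaton can propagate the set $\{s\}$ along a walk within $N^kL$, by reading edge labels and testing these formulae. Let it accept when the set becomes empty. Kleene's theorem converts it to a program $\pi$, and we put $\theta_{k+1,s}=\theta_{k,s}\wedge[\pi]\bot$. Then $\mathsf C^*\bigvee_s\theta_{K,s}$ defines know-how.

To prove the proposition, we show that certain $m$-stage derivations can be shortened to $O(m^\varepsilon)$ steps. We then show that a network surviving $K$ steps can be taken to have size polynomial in $K$.

### 8.3 Gadgets

For nonempty $A\subseteq Y$, let $f[A,Y]=\{f(Y'):A\subseteq Y'\subseteq Y\}$. For compatible $A\subseteq Y$, put
$$g(Y)=\langle A\cup f[A,Y]\rangle.$$
This map is monotone, and $A\subseteq g(Y)\subseteq Y$. Let $Y^\circ$ be the limit of its iterates. Call $Y$ *reduced over $A$* if $Y^\circ=Y$.

**Lemma 4.** *Let $R$ be a compatible relation, and let $A_j\subseteq Y_j$ be nonempty compatible sets. Suppose that $R\cap\prod A_j$ projects onto every $A_j$. Then, reducing each coordinate over its $A_j$,*
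$$\Big(\mathrm{pr}_l\big(R\cap\textstyle\prod Y_j\big)\Big)^\circ\subseteq\mathrm{pr}_l\big(R\cap\prod Y_j^\circ\big).$$

*Proof.* Let $Y$ lie between $A_l$ and $\mathrm{pr}_l(R\cap\prod Y_j)$. Apply $f$ to the tuples of $R\cap\prod Y_j$ whose coordinate $l$ lies in $Y$. The result has $f(Y)$ at coordinate $l$ and an element of $f[A_j,Y_j]$ at each coordinate $j$. Since $\mathrm{pr}_l(R\cap\prod g(Y_j))$ is compatible and contains $A_l$, this proves the inclusion for $g$. Now iterate. ⊠

Fix a nonempty compatible set $A$. A *gadget* is a compatible relation $\Gamma\subseteq D^m\times D$, with $m$ inputs and one output, such that $\Gamma\cap A^{m+1}$ projects onto $A$ in every coordinate. Write $\Gamma(Y_1,\dots,Y_m)$ for the set of outputs on inputs from these sets.

Let $\mathcal E$ be a family of sets reduced over $A$. A gadget *over $\mathcal E$* has a set $E_j\in\mathcal E$ assigned to each input. For a set $I$ of inputs, $\Gamma[I]$ is the set of outputs when inputs in $I$ range over $A$ and the others range over their $E_j$.

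A set $E$ is *blocked over $\mathcal E$* if some gadget over $\mathcal E$ satisfies
$$\Gamma[\mathrm{all}]^\circ=A,\qquad E\subseteq\Gamma[I]\ \text{ whenever }|I|\le1.$$

**Lemma 5.** *If every member of $\mathcal E$ is blocked over $\mathcal E$, then $\mathcal E\subseteq\{A\}$.*

*Proof.* We use induction on the largest size of a member. Call a gadget over $\mathcal E$ *split for $E$* if its inputs are partitioned into possibly empty sets $I_1,I_2$ with $\Gamma[I_1]=\Gamma[I_2]=E$. Its *value* is $\Gamma[\mathrm{all}]^\circ$.

The set $E$ itself is a split gadget without inputs. Identifying the outputs of two split gadgets gives a split gadget whose value is contained in both values. Thus, there is a least value $E^*\subseteq E$.

*If $E\ne A$, then $E^*\ne E$.* In a gadget blocking $E$, take a minimal $I$ with $E\not\subseteq\Gamma[I]$. It has at least two elements. Quantify the other inputs existentially over their $E_j$, restrict the output to $E$, and divide $I$ into two nonempty parts. This gadget is split, with value smaller than $E$.

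*Each $E^*$ is blocked over $\{E^*:E\in\mathcal E\}$.* Take a gadget $\Gamma$ blocking $E$ and a set $I$ with $|I|\le1$. Feed each input $j\notin I$ from a split gadget for $E_j$ of least value. Put $I$ in the first part and restrict the output to $E$. The result is split for $E$, so its value contains $E^*$. By Lemma 4, $E^*\subseteq\Gamma[I]$ even when each $E_j$ is replaced by $E_j^*$.

By induction, $E^*=A$ for every $E\in\mathcal E$. Put $a=f(A)$ and
$$B_k(E)=\big\langle A\cup\{b_k(a,v):v\in f[A,E]\}\big\rangle.$$
We show by induction on $k$ that $B_k(E)^\circ=A$ for every $E\in\mathcal E$. This is clear for $k=0$.

Take a split gadget $\Gamma$ for $E$ of value $A$, and let $v=f(Y)$ with $A\subseteq Y\subseteq E$. Apply $f$ to the tuples used in defining $\Gamma[I_1]$ whose output lies in $Y$. This gives a tuple $r_1$ with output $v$, entries $a$ on $I_1$, and entries in $f[A,E_j]$ on $I_2$. Obtain $r_2$ symmetrically. The tuple $r_0=(a,\dots,a)$ also belongs to $\Gamma$.

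The tuple $t_k(r_0,r_1,r_2)$ has output $b_k(a,v)$, and each input $j$ lies in $B_{k-1}(E_j)$. Hence
$$B_k(E)\subseteq\Gamma\big(B_{k-1}(E_1),\dots,B_{k-1}(E_m)\big).$$
Lemma 4 gives $B_k(E)^\circ\subseteq\Gamma[\mathrm{all}]^\circ=A$. Finally, $B_n(E)=g(E)=E$, so $E=A$. ⊠

### 8.4 Shortening Derivations

Consider a finite network with compatible relations and a stable compatible labeling $\Lambda$ without empty labels. In this subsection, all labelings are compatible and contain $\Lambda$. We reduce the label at $x$ over $\Lambda(x)$. Lemma 4, applied to the realizations of a walk, gives $(NL)^\circ\subseteq N(L^\circ)$. Therefore,
$$L_1^\circ\subseteq L_2\quad\text{implies}\quad(N^kL_1)^\circ\subseteq(N^kL_2)^\circ. \tag{2}$$

Let $Z$ be a set of vertices at which $\Lambda$ equals $A$. For $F\subseteq Z$, let $L+F$ be $L$ with its labels on $F$ replaced by $A$. A labeling $L$ *settles* $z\in Z$ if $L(z)^\circ=A$. A *schedule* for $L$ of length $m\ge1$ and period $k\ge1$ is a sequence
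$$\varnothing=F_0\subseteq F_1\subseteq\dots\subseteq F_m=Z$$
such that $N^k(L+F_i)$ settles every vertex of $F_{i+1}$.

**Lemma 6.** *Suppose that $L(x)^\circ\in\mathcal E$ on $F$, that $E$ is not blocked over $\mathcal E$, and that $N^k(L+F)$ settles $z$. If $E$ is reduced, then $E\not\subseteq N(N^kL+F)(z)$.*

*Proof.* Build a finite tree $T_k(z)$ using a set $\Pi$ with $N_\Pi=N$. Project its solutions within $L$ to the nodes over $F$, as inputs, and to the root, as output. Stability of $\Lambda$ makes this a gadget $\Gamma$. Assign the set $L(x)^\circ$ to each input over $x$. By Lemma 1(2), $\Gamma[\mathrm{all}]^\circ=A$.

Suppose that $E\subseteq N(N^kL+F)(z)$. By Lemma 1(1), every value in $E$ extends to a solution of the tree, and any one chosen input can be kept in $A$. Lemma 4 then gives $E\subseteq\Gamma[I]$ for $|I|\le1$. Thus, $E$ is blocked, a contradiction. ⊠

**Lemma 7.** *For every $\varepsilon>0$ there is $c$, independent of the network and its labelings, with the following property. If $L$ has a schedule of length $m$ and period $k$, then $N^tL$ settles all of $Z$ for some $t\le ckm^\varepsilon$.*

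*Proof.* We prove the statement, for all $\varepsilon$, by induction on a downward closed family $\mathcal E$ of reduced sets containing every $L(z)^\circ$, $z\in Z$. For $\mathcal E=\{A\}$ it is trivial.

Otherwise, Lemma 5 gives a member that is not blocked over $\mathcal E$. Its supersets are not blocked either, so we can choose such a member $E$ maximal in $\mathcal E$. Let $c'$ work for $\mathcal E\setminus\{E\}$ and exponent $\varepsilon/2$. Choose an integer $d\ge2$ with $1+c'd^{\varepsilon/2}\le d^\varepsilon$.

Consider stages $i<j\le i+d$ of the schedule. By (2), $N^{dk}(L+F_i)$ settles $F_j$. Put
$$L'=N(N^{dk}L+F_i).$$
By Lemma 6, the reduced labels of $L'$ on $F_j$ lie in $\mathcal E\setminus\{E\}$. Since $L'\subseteq L+F_i$, the sequence $\varnothing,F_{i+1},\dots,F_j$ is a schedule for $L'$ with target $F_j$. By induction, at most $1+c'kd^{\varepsilon/2}\le kd^\varepsilon$ steps from $N^{dk}L+F_i$ settle $F_j$.

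Thus, $N^{dk}L$ has a schedule of length $\lceil m/d\rceil$ and period at most $kd^\varepsilon$. After $l=\lceil\log_dm\rceil$ repetitions, the schedule has length one. The total number of steps is at most $dk\sum_{j\le l}d^{\varepsilon j}=O(km^\varepsilon)$. ⊠

### 8.5 Small Networks

Put $q=2^{|D|}$.

**Lemma 8.** *Every labeled network has a quotient with at most $(H+2)^q$ vertices and the same labels $N^kL$ for all $k\le H$.*

*Proof.* Let $\mathcal S_0(x)$ consist of the supersets of $L(x)$. Let $\mathcal S_{k+1}(x)$ consist of the sets that, for some walk from $x$, contain the first values of all its realizations within $N^kL$. These families increase with $k$, and $N^kL(x)=\bigcap\mathcal S_k(x)$.

The sequence $\mathcal S_0(x),\dots,\mathcal S_H(x)$ is determined by the time, if any, at which each subset of $D$ enters. Hence there are at most $(H+2)^q$ such sequences. Identify vertices with the same sequence.

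Assume that $N^kL$ is unchanged in the quotient, where $k<H$. Propagating a member of $\mathcal S_{k+1}(y)$ across an edge to $x$, and intersecting with $N^kL(x)$, gives a member of $\mathcal S_{k+1}(x)$. Thus, walks in the quotient also yield only members of these families. Original walks project to the quotient, so $N^{k+1}L$ is unchanged. ⊠

*Proof of Proposition 1.* We use induction on a bound $\ell$ for the sizes of labels. For $\ell=1$, take $K=1$. Let $\ell\ge2$, and write $U_k=N^kL$.

Call a pair of nonempty compatible sets $A\subseteq B$ *active* if $|B|=\ell$ and $\langle f[A,B]\rangle=B$. Then $A\ne B$, and $B$ is reduced over $A$. Replacing $A$ by a smaller nonempty compatible set keeps the pair active.

Let $\mathcal J$ be a set of active pairs that contains every active pair obtained by enlarging the first component of one of its members. By a second induction, on $\mathcal J$, we find $H$ such that a network is solvable whenever $U_H$ has no empty label and every active pair $(U_H(x),L(x))$ belongs to $\mathcal J$. Taking all active pairs completes the step for $\ell$.

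**Case $\mathcal J=\varnothing$.** Let $K$ work for labels of size below $\ell$. Put $H=2K$ and
$$M_k(x)=f[U_{H-k}(x),U_k(x)]\qquad(k\le K).$$
For $k<K$, consider a walk from $x$ and a set $Y$ between $U_{H-k-1}(x)$ and $U_{k+1}(x)$. Its realizations within $U_k$ that start in $Y$ project onto $Y$ at the start. They include all realizations within $U_{H-k-1}$, so their projections contain $U_{H-k}$ at every position. Applying $f$ shows that $M_{k+1}\subseteq NM_k$.

Thus, $N^K\langle M_0\rangle$ has no empty label. The labels of $\langle M_0\rangle$ lie within $L$ and have size below $\ell$, because no pair is active. The first induction gives a solution.

**Case $\mathcal J\ne\varnothing$.** Choose $(A,B)\in\mathcal J$ with $|A|$ least. Let $S\ge1$ work for $\mathcal J\setminus\{(A,B)\}$. Take $c$ from Lemma 7 for $\varepsilon=1/(2q)$. Choose $K$ so large that, with $H=K+2S+1$,
$$cS\sqrt{H+2}\le K.$$
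By Lemma 8, we may assume that the network has at most $(H+2)^q$ vertices. By the choice of $A$,
$$L(x)=B,\ \ U_k(x)\subseteq A,\ \ k\le H\quad\text{imply}\quad U_k(x)=U_H(x)=A. \tag{3}$$

Let $Z=\{x:L(x)=B,\ U_{K+S}(x)=A\}$. Define an increasing sequence by
$$F_0=\varnothing,\qquad F_{i+1}=\{z\in Z:N^S(L+F_i)(z)\subseteq A\},$$
and let $F$ be its limit.

*We claim that $U_K(z)\ne B$ for every $z\in F$.* Take a finite tree $T_S(z)$ for each $z\in F$, using a set $\Pi$ with $N_\Pi=N$. Label each node by its values in the solutions of its tree within $U_{K+S}$. This labeling is stable and compatible. By Lemma 1(1), applied to the path from the node to the root, it contains $U_H$. By (3), it equals $A$ at all nodes over $F$.

For each vertex of $F$, identify all nodes over it in these trees. We obtain a finite network, mapping to the original one, with a stable labeling $\Lambda\subseteq L$ equal to $A$ on $F$. By Lemma 1(2), the sets $F_i$ form a schedule there, with target $F$, period $S$, and length at most $(H+2)^q$.

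By Lemma 7, $K$ steps settle $F$ in this network. Since $B^\circ=B\ne A$, the resulting labels on $F$ are proper subsets of $B$. They contain the original labels $U_K$, which proves the claim.

Let $L'$ equal $U_K$ on $F$ and $L$ elsewhere. Then $N^SL'\supseteq U_{K+S}\supseteq U_H$. Hence $N^SL'$ has no empty label, and all active pairs $(N^SL'(x),L'(x))$ belong to $\mathcal J$.

Suppose that one of these pairs is $(A,B)$. The claim gives $x\notin F$, and (3) gives $x\in Z$. But $L+F\subseteq L'$, so $N^S(L+F)(x)\subseteq A$ and $x\in F$, a contradiction. The second induction therefore gives a solution within $L'$. This proves the proposition and Theorem 3. ⊠

## 9 Conclusion

For one-step goals under a finite voting rule, we have determined when the know-how of a coalition is definable by common knowledge, by regular iterations of knowledge, or by fixed points. The criteria are decidable and cover every fixed pattern of information sharing, including members who only supply information.

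Two questions remain. Our negative results use infinite systems, and we have not classified definability over finite systems alone. Relativized common knowledge is contained in $\Phi_1$, so Theorem 3 gives a necessary condition for it, but we do not know the exact one.

## References

1. F. Abramson and L. Harrington. Models without indiscernibles. *Journal of Symbolic Logic*, 1978.
2. L. Barto, M. Kozik, and R. Willard. Near unanimity constraints have bounded pathwidth duality. *LICS*, 2012.
3. I. Ben-Zvi and Y. Moses. The shape of reactive coordination tasks. *TARK*, 2013. arXiv:1310.6407.
4. J. van Benthem, J. van Eijck, and B. Kooi. Logics of communication and change. *Information and Computation*, 2006.
5. M. Bienvenu, B. ten Cate, C. Lutz, and F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems*, 2014.
6. N. Bulling and W. Jamroga. Alternating epistemic mu-calculus. *IJCAI*, 2011.
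7. V. Dalmau. Linear Datalog and bounded path duality of relational structures. *Logical Methods in Computer Science*, 2005.
8. V. Dalmau and J. Pearson. Closure functions and width 1 problems. *CP*, 1999.
9. T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing*, 1998.
10. É. Goubault, J. Ledent, and S. Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. *Information and Computation*, 2021.
11. J. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM*, 1990.
12. S. Hoshino. Determining existence of logical obstructions to the distributed task solvability. arXiv:2203.05153, 2022.
13. W. Jamroga and T. Ågotnes. Constructive knowledge: what agents can achieve under imperfect information. *Journal of Applied Non-Classical Logics*, 2007.
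14. B. Larose, C. Loten, and C. Tardif. A characterisation of first-order constraint satisfaction problems. *Logical Methods in Computer Science*, 2007.
15. P. Naumov and J. Tao. Together we know how to achieve: an epistemic logic of know-how. *TARK*, 2017. arXiv:1707.08759; full version arXiv:1705.09349.
16. P. Naumov and J. Tao. Second-order know-how strategies. *AAMAS*, 2018.
17. C. Lutz and L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artificial Intelligence*, 2022. arXiv:1904.12533.
18. J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *Journal of Combinatorial Theory, Series A*, 1977.
19. F. Starke. *Digraphs modulo primitive positive constructability*. PhD thesis, TU Dresden, 2024.
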